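\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}

\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}
\newenvironment{proofof}[1]{\noindent {\textbf{Proof of #1 }}}{$\Box$ \medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\av}{\mathbf{E}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\Guess}{\mathit{Guess}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf On approximating two-player correlated equilibria with quantum communication and a constant number of sealed bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlated equilibrium needs a trusted mediator, and for two computationally unbounded players the mediator cannot always be removed, even by quantum means. We show that it can be shrunk to a size independent of the game. For every $K$, every correlated equilibrium of a two-player game with payoffs in $[0,1]$ is the exact outcome of a quantum state of rank at most $K$, possibly with local ancillas, from which no player gains more than $7/\sqrt K$ by any local operation. This rate is optimal up to a constant factor. We then let the players generate the state themselves. Quantum communication and $O(\eps^{-2})$ ideal commitments of $O(\log\frac1\eps)$ bits each implement any such correlated equilibrium as an $\eps$-Nash equilibrium, supported by a minimax threat. Only one commitment stays unopened, and we prove that $\Omega(\log\frac1\eps)$ bits must stay secret in some games. With classical communication, some games with $n$ strategies per player need $\log n-O(1)$ secret bits already for a fixed small $\eps$.
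\end{abstract}

\section{Introduction}

In a correlated equilibrium (CE)~\cite{Aum74}, a mediator draws a joint strategy from a known distribution and privately tells each player her own part, and nobody benefits from ignoring the advice. Such equilibria are easy to compute and can pay much more than every Nash equilibrium. Their drawback is the mediator, who has to be trusted to sample correctly and to keep the sample secret.

Much work has gone into removing this trust. Four or more players can replace the mediator by private conversation~\cite{Bar92}, but two players who only talk obtain nothing beyond mixtures of Nash equilibria~\cite{AH03}. Dodis, Halevi and Rabin~\cite{DHR00} solved the two-player problem for computationally bounded players, under cryptographic assumptions. Unconditional solutions use trusted devices, such as physical envelopes and ballot boxes~\cite{LMPS04,IML05}, or oblivious transfer~\cite{Kil88}, which can in turn be built from ideal commitments and quantum communication~\cite{BBCS91,Unr10}. In all of these solutions, the use of the trusted device grows with the distribution to be sampled.

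Quantum game theory suggested another way out. In the model of Zhang~\cite{Zha10}, the advice is a quantum state, which is a quantum correlated equilibrium (QCE) if no local operation helps any player. Wei and Zhang~\cite{WZ11} characterized these states by semidefinite conditions and asked about the case of pure states. That case matters because a pure state is correlated with nothing outside the players' hands, so there is no secret for a mediator to keep. However, Deckelbaum~\cite{Dec11} found a CE of a $2\times 2$ game that no pure state implements, even with ancillas; see~\cite{SSS09} for a cryptographic counterpart. The protocol of Kerenidis and Zhang~\cite{KZ11} avoids a mediator by changing the game: it reveals the joint strategy to both players and adds a stage after play in which either of them can cancel the payoffs.

So some trust is necessary, and the remaining question is how much. For a state, the natural measure is its rank. A state of rank $K$ is a pure state with $\log K$ qubits withheld from the players, and the usual encoding $\sum_s p(s)\ket s\bra s$ of a CE $p$ has rank equal to the support size of $p$. How much must be withheld as the game grows?

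In this paper we show that, for a fixed accuracy, the amount does not grow at all. All games below have two players and payoffs in $[0,1]$, and states may include local ancillas. We call a state $\eps$-secure if, up to statistical distance $\eps$, no measurement tells a player more about the other's advice than her own advice does. Section~\ref{sec: pre} has the formal definitions.

\begin{Thm}\label{thm: state}
For every distribution $p$ on a finite set $S_1\times S_2$ and every integer $K\ge1$, there is a $(7/\sqrt K)$-secure state of rank at most $K$ whose outcome distribution is exactly $p$. This one state is a $(7/\sqrt K)$-QCE of every game in which $p$ is a CE.
\end{Thm}

Theorem~\ref{thm: state} still needs somebody to prepare the state. Our main result lets the players do this themselves. The only trusted object is an \emph{envelope}, meaning an ideal commitment: a player seals a classical string in it, and it may later be opened in front of both players.

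\begin{Thm}\label{thm: protocol}
Let $0<\eps<1$. Every distribution $p$ on a finite set $S_1\times S_2$ can be sampled with error $\eps$, in the sense of Definition~\ref{def: sampling}, by a protocol that uses quantum communication and at most $\lceil 4/\eps^2\rceil+1$ envelopes of at most $4\log\frac1\eps+18$ bits each. In an honest run, all envelopes but one are opened.

In every game in which $p$ is a CE, following the protocol, and playing a minimax strategy after an abort, is an $\eps$-Nash equilibrium with outcome exactly $p$.
\end{Thm}

The game itself is unchanged, and the players are computationally unbounded. The theorem applies, for example, to the joint distribution of any number of random oblivious transfers, with the same envelopes. This should be compared with the results of Winkler and Wullschleger~\cite{WW14}: quantum protocols cannot extend oblivious transfer, and transferring $k$-bit strings requires committing to nearly $k$ bits. There is no conflict, because our guarantee is weaker than theirs. The protocol has no inputs, and a cheater must produce a classical output without receiving further information after the protocol. This is the situation in a strategic game, but we do not claim security when the protocol is used as a subroutine.

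We complement these results with two lower bounds. They allow an arbitrary classical trusted device and arbitrary interaction, and they count only the \emph{secret bits}, that is, the part of the classical traffic that never becomes public. The protocol of Theorem~\ref{thm: protocol} has at most $4\log\frac1\eps+18$ secret bits.

\begin{Thm}\label{thm: qlower}
For every integer $K\geq 1$ there is a game that has a CE with total payoff $1$ and in which the following holds for $\eps=1/(2000\sqrt K)$. No state of rank at most $K$ with total payoff at least $1-\frac1{2000}$ is an $\eps$-QCE, and no protocol with at most $\log K$ secret bits and total payoff at least $1-\frac1{2000}$ is an $\eps$-Nash equilibrium.
\end{Thm}

\begin{Thm}\label{thm: clower}
For infinitely many $n$ there is a $2n\times 2n$ game with a CE $p$ such that the following holds. If a classical protocol is a $10^{-3}$-Nash equilibrium and its outcome lies in the support of $p$ with probability at least $1/2$, then it has more than $\log n-18$ secret bits.
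\end{Thm}

Thus the optimal rank is $\Theta(\eps^{-2})$ in the worst case. The optimal number of secret bits is $\Theta(\log\frac1\eps)$ with quantum communication, regardless of the size of the game. With classical communication and a fixed small $\eps$ it is $\Theta(\log n)$, the same order as for the full mediator.

The starting point is that the condition of~\cite{WZ11} involves only those entries of the state that connect two joint strategies differing in one coordinate. We suppress these entries by random signs controlled by the withheld register. The effect is a form of information locking, discovered in~\cite{DHL+04} and strengthened in~\cite{HLSW04,DFHL13,FHS13}. In particular, Fawzi, Hayden and Sen~\cite{FHS13} showed that a key of $O(\log\frac1\eps)$ bits locks a uniform message of any length. Locking was applied to string commitment in~\cite{BCH+08}, and its failure to compose was shown in~\cite{KRBM07}. What is new here is that a single small register locks both sides of an arbitrary correlation at once, while each player can still read exactly her own part. For Theorem~\ref{thm: qlower}, we prove that if the outcomes of a pure state avoid $4$-cycles, then one player can guess the other's outcome with constant probability, whatever the dimension.

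Section~\ref{sec: pre} gives the definitions. The state is constructed in Section~\ref{sec: state} and the protocol in Section~\ref{sec: protocol}. The lower bounds are proved in Section~\ref{sec: lb}, and Section~\ref{sec: open} lists some open problems.

\section{Definitions and notation}\label{sec: pre}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Two distributions are \emph{$\eps$-close} if their probabilities of every event differ by at most $\eps$.

\subsection{Classical strategic games}

A game has two players, Alice (Player 1) and Bob (Player 2), finite strategy sets $S_1,S_2$, and utilities $u_1,u_2:S_1\times S_2\to[0,1]$. We extend the utilities linearly to distributions and call $u_1+u_2$ the \emph{total payoff}.

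\begin{Def}
A distribution $p$ on $S_1\times S_2$ is a \emph{correlated equilibrium (CE)} if
\[
\sum_j p_{ij}u_1(i,j)\ge\sum_j p_{ij}u_1(i',j),\qquad\forall i,i'\in S_1,
\]
and the symmetric condition holds for Bob.
\end{Def}

A \emph{minimax strategy} of Bob is a distribution $y^*$ on $S_2$ that minimizes $\max_i u_1(i,y^*)$, and likewise for Alice.

\subsection{Quantum strategic games}

Alice has a finite-dimensional space $H_1$ with a projective measurement $\{P_i\}_{i\in S_1}$, and Bob has $H_2$ with $\{Q_j\}_{j\in S_2}$. The \emph{outcome} of a state $\rho$ on $H_1\otimes H_2$ is the distribution $p_{ij}=\tr((P_i\otimes Q_j)\rho)$. If all projectors have rank one, this is the model of~\cite{Zha10,WZ11}. Higher ranks amount to local ancillas, as in~\cite{Dec11}, or equivalently to duplicating strategies. Put
\[
\sigma_j=\tr_{H_2}\big((I\otimes Q_j)\rho\big),\qquad \tau_i=\tr_{H_1}\big((P_i\otimes I)\rho\big).
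\]
A local operation followed by the measurement is a POVM, so Alice's largest possible gain is
\[
\Gain_1(\rho)=\max_{\text{POVM }\{E_i\}}\ \sum_{i,j}\tr(E_i\sigma_j)\,u_1(i,j)-u_1(p).
\]
Bob's $\Gain_2(\rho)$ is defined in the same way from the $\tau_i$. The state is an \emph{$\eps$-QCE} if both gains are at most $\eps$.

\begin{Def}\label{def: secure}
A state $\rho$ with outcome $p$ is \emph{$\eps$-secure} if for every POVM $\{E_z\}$ on $H_1$ there are conditional probabilities $\nu(z|i)$ such that the two distributions
\[
(z,j)\mapsto\tr(E_z\sigma_j)\qquad\text{and}\qquad (z,j)\mapsto\sum_i p_{ij}\,\nu(z|i)
\]
are $\eps$-close, and the symmetric condition holds for Bob.
\end{Def}

\begin{Lem}\label{lem: secure}
If $\rho$ is $\eps$-secure and its outcome $p$ is a CE, then $\rho$ is an $\eps$-QCE.
\end{Lem}
\begin{proof}
Let $z$ range over $S_1$. Under the second distribution in Definition~\ref{def: secure}, the expectation of $u_1(z,j)$ is at most $u_1(p)$, because $p$ is a CE. Under the first it is larger by at most $\eps$, because $u_1$ takes values in $[0,1]$. The same holds for Bob.
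\end{proof}

\subsection{Protocols before the game}\label{sec: model}

A \emph{protocol} runs for a bounded number of rounds, after which each player chooses a strategy. The players start with nothing shared. They exchange classical and quantum messages over noiseless channels, and they may exchange private classical messages with a \emph{trusted device}, which is any classical randomized machine. Envelopes are one such device. The protocol is \emph{classical} if no quantum messages are sent. It is an \emph{$\eps$-Nash equilibrium} if no player gains more than $\eps$ by changing her behavior, during the protocol and in the game, while the other stays honest.

A protocol has \emph{at most $b$ secret bits} if, in honest runs, the list of all classical messages, including those to and from the device, can be encoded as a pair $(w,k)$, where both players know $w$ at the end and $k$ takes at most $2^b$ values.

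In a sampling protocol each honest player outputs an element of her strategy set or the abort symbol $\bot$.

\begin{Def}\label{def: sampling}
A protocol \emph{samples $p$ with error $\eps$} if the following hold.
\begin{enumerate}
\item If both players are honest, their outputs have distribution $p$.
\item Suppose that Bob is honest, and that Alice follows any quantum strategy and produces a classical output $z$. Then the joint distribution of $z$ and Bob's output is $\eps$-close to that in an \emph{ideal experiment} of the following form. A pair $(i,j)$ is drawn from $p$. A randomized algorithm sees only $i$, outputs $z$, and decides whether Bob's output is $j$ or $\bot$.
\item The symmetric condition holds when Alice is honest.
\end{enumerate}
\end{Def}

\section{Quantum correlated equilibria of constant rank}\label{sec: state}

A special case shows why a small rank is possible. Let $p$ be a CE that is uniform on the edges of a $K$-regular bipartite graph with $n$ vertices on each side. Split the edges into perfect matchings $\Gamma_1,\ldots,\Gamma_K$, and let $\rho$ be the uniform mixture of the $K$ states $n^{-1/2}\sum_{(i,j)\in\Gamma_k}\ket i\ket j$. Two edges of a matching never share a vertex, so all $\sigma_j$ and $\tau_i$ are diagonal. The semidefinite condition of~\cite{WZ11} then reduces to the CE inequalities, and $\rho$ is an exact QCE of rank $K$, however large $n$ is.

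In general the degrees are unbounded, and we will only make the $\sigma_j$ and $\tau_i$ behave approximately like their diagonal parts. We use the following bound on random matrices.

\begin{Lem}\label{lem: norm}
Let $X$ be a matrix with $d\geq2$ rows and entries $s_{xc}b_{xc}$, where the $s_{xc}$ are independent uniform signs and the $b_{xc}$ are real. Suppose that every row of $(b_{xc})$ has Euclidean norm at most $b_1$, every column has Euclidean norm at most $b_2$, and $|b_{xc}|\le b_*$. Then for $0<\eta\le1/2$ and $t>0$,
\[
\av\|X\|\le(1+\eta)\Big(b_1+b_2+5b_*\sqrt{\frac{\ln d}{\ln(1+\eta)}}\Big),\qquad
\Pr\big[\|X\|>\av\|X\|+t\big]\le e^{-t^2/(8b_*^2)}.
\]
\end{Lem}
The first inequality is due to Bandeira and van Handel~\cite[Theorem 3.1 and Corollary 3.2]{BvH16}. The second is the concentration inequality for convex Lipschitz functions~\cite[Theorem 6.10]{BLM13}, since $\|X\|$ is a convex and $b_*$-Lipschitz function of the signs.

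\subsection{The construction}

Strategies of probability zero play no role, so assume that $S_1=[m]$, $S_2=[n]$, and all marginals $p_i=\sum_jp_{ij}$ and $p'_j=\sum_ip_{ij}$ are at least some $\mu>0$. Choose an integer $N$ with
\begin{equation}\label{eq: N}
\frac1\theta\ \ge\ 10^8\big(m+n+\sqrt K\ln(2N)\big),\qquad\text{where }\theta=\frac1{\mu N}.
\end{equation}
A value polynomial in $m,n,K$ and $1/\mu$ suffices.

We first make the marginals almost uniform by splitting strategies. The space $H_1$ has $d_i=\lceil p_iN\rceil$ basis vectors of type $i$, and $P_i$ projects onto their span. Likewise $H_2$ has $d'_j=\lceil p'_jN\rceil$ basis vectors of type $j$. Both dimensions are at most $2N$. For basis vectors $x$ of type $i=i(x)$ and $y$ of type $j=j(y)$, let
\[
\pi_{xy}=\frac{p_{ij}}{d_id'_j},\qquad \alpha_x=\sum_y\pi_{xy}=\frac{p_i}{d_i},\qquad \beta_y=\sum_x\pi_{xy}=\frac{p'_j}{d'_j}.
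\]
Then
\begin{equation}\label{eq: flat}
\frac1{(1+\theta)N}\le\alpha_x,\beta_y\le\frac1N,\qquad \frac{\pi_{xy}}{\alpha_x}\le\frac1{d'_j}\le\theta,\qquad\frac{\pi_{xy}}{\beta_y}\le\frac1{d_i}\le\theta .
\end{equation}
For signs $s_{xyk}\in\{\pm1\}$, define a unit vector on three registers $A,B,C$, with spaces $H_1$, $H_2$ and $\mathbb C^K$, by
\begin{equation}\label{eq: psi}
\ket\psi=\sum_{x,y}\sum_{k=1}^K s_{xyk}\sqrt{\pi_{xy}/K}\ \ket x_A\ket y_B\ket k_C,\qquad \rho=\tr_C\ket\psi\bra\psi.
\end{equation}
For all signs, $\rho$ has rank at most $K$ and outcome exactly $p$. The diagonal parts of $\sigma_j$ and $\tau_i$ are
\[
\bar\sigma_j=\sum_i\frac{p_{ij}}{d_i}P_i,\qquad\bar\tau_i=\sum_j\frac{p_{ij}}{d'_j}Q_j .
\]

\subsection{Bounding the gain}

\begin{Lem}\label{lem: dominate}
Let $K\ge49$ and $\delta=3.5/\sqrt K$. For independent uniform signs, with probability at least $1/2$,
\[
\sum_jf_j\sigma_j\preceq(1+\delta)\sum_jf_j\bar\sigma_j\quad\forall f\in\{1,2\}^n,
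\qquad
\sum_ig_i\tau_i\preceq(1+\delta)\sum_ig_i\bar\tau_i\quad\forall g\in\{1,2\}^m .
\]
\end{Lem}
\begin{proof}
Fix $f$. The matrix $D=\sum_jf_j\bar\sigma_j$ is diagonal, with entries $D_x=\sum_yf_{j(y)}\pi_{xy}\ge\alpha_x$. Let $X$ have rows indexed by $x$, columns indexed by $(y,k)$, and entries
\[
X_{x,(y,k)}=s_{xyk}\sqrt{\frac{f_{j(y)}\pi_{xy}}{KD_x}} .
\]
By Eq.~\eqref{eq: psi}, $XX^\dag=D^{-1/2}\big(\sum_jf_j\sigma_j\big)D^{-1/2}$. So the inequality for $f$ says that $\|X\|^2\le1+\delta$.

Every row of $X$ has norm $1$. By Eq.~\eqref{eq: flat}, the column $(y,k)$ has squared norm at most
\[
\frac2K\sum_x\frac{\pi_{xy}}{\alpha_x}\le\frac2K(1+\theta)N\beta_y\le\frac{2(1+\theta)}K,
\]
and every squared entry is at most $2\theta/K$. Put $h=1/\sqrt K\le1/7$, and apply Lemma~\ref{lem: norm} with $b_1=1$, $b_2=1.42h$, $b_*=h\sqrt{2\theta}$ and $\eta=t=h/100$. Using $\ln(1+\eta)\ge\eta/2$ and Eq.~\eqref{eq: N}, we get
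\[
5b_*\sqrt{\frac{\ln(2N)}{\ln(1+\eta)}}\le100h\sqrt{\theta\sqrt K\ln(2N)}\le\frac h{100},
\qquad
\frac{t^2}{8b_*^2}=\frac1{160000\,\theta}\ge625(m+n).
\]
Hence, except with probability $e^{-625(m+n)}$,
\[
\|X\|\le(1+0.01h)(1+1.43h)+0.01h\le1+1.5h,
\]
and then $\|X\|^2\le1+3h+2.25h^2\le1+3.5h$.

The construction and Eq.~\eqref{eq: flat} are symmetric in the two players, so the same bound holds for each $g$. A union bound over the $2^n+2^m$ vectors completes the proof.
\end{proof}

\begin{proofof}{Theorem~\ref{thm: state}}
For $K<49$ the security claim is trivial, so take $K\ge49$ and signs as in Lemma~\ref{lem: dominate}. Given a POVM $\{E_z\}$ on $H_1$, let $\nu(z|i)=\tr(E_zP_i)/d_i$. The two distributions in Definition~\ref{def: secure} are $R(z,j)=\tr(E_z\sigma_j)$ and $\bar R(z,j)=\tr(E_z\bar\sigma_j)$.

Let $\mathcal W$ be any set of pairs $(z,j)$. Put $f^z_j=2$ if $(z,j)\in\mathcal W$, and $f_j^z=1$ otherwise. Since each $E_z$ is positive,
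\[
1+R(\mathcal W)=\sum_z\tr\Big(E_z\sum_jf^z_j\sigma_j\Big)\le(1+\delta)\sum_z\tr\Big(E_z\sum_jf_j^z\bar\sigma_j\Big)=(1+\delta)\big(1+\bar R(\mathcal W)\big).
\]
Thus $R(\mathcal W)-\bar R(\mathcal W)\le2\delta=7/\sqrt K$ for every $\mathcal W$, and taking complements gives the other direction. The argument for Bob is the same, and Lemma~\ref{lem: secure} gives the last claim of the theorem.
\end{proofof}

\section{Generating the state with small envelopes}\label{sec: protocol}

The players now have to create $\ket\psi$ and put the register $C$ out of reach of both of them. Alice will encrypt $C$ with a quantum one-time pad~\cite{AMTW00}, send it to Bob, and seal the key. Bob cannot read $C$ without the key, and Alice no longer holds it. A cut-and-choose test makes sure that she follows these steps.

Let $K=2^\kappa$ be the smallest power of two that is at least $196/\eps^2$, and let $T=\lceil4/\eps^2\rceil$. Take $\ket\psi$ from Eq.~\eqref{eq: psi}, with signs that make $\rho$ an $(\eps/2)$-secure state. Let $V_r$, $r\in\{0,1\}^{2\kappa}$, be the Pauli operators on $C$. They satisfy
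\begin{equation}\label{eq: pad}
\av_r\big[V_r\ket\psi\bra\psi V_r^\dag\big]=\rho\otimes I_C/K .
\end{equation}

\paragraph{The protocol.} Bob chooses $t^*\in[T]$ uniformly at random and seals it. Then, for $t=1,\ldots,T$:
\begin{enumerate}
\item Alice prepares a fresh copy of $\ket\psi_{ABC}$ and applies $V_r$ to $C$ for a fresh uniform $r$. She seals $r$ and sends $B$ and $C$ to Bob.
\item Bob says ``stop'' if $t=t^*$, and ``test'' otherwise.
\item After ``stop'', Bob's envelope is opened and the protocol ends. If the envelope contains $t$, Alice measures $A$ with $\{P_i\}$ and outputs the result; otherwise she outputs $\bot$. Bob measures $B$ with $\{Q_j\}$ and outputs the result.
\item After ``test'', Alice's envelope is opened and she sends $A$ to Bob. He applies $V_r^\dag$ to $C$ and measures whether $ABC$ is in the state $\ket\psi$. If it is not, he ends the protocol and outputs $\bot$.
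\end{enumerate}
A player also outputs $\bot$ if the other one refuses to perform a step, and Alice outputs $\bot$ if Bob never stops.

\begin{Lem}\label{lem: bob}
Against an honest Alice, every strategy of Bob is $(\eps/2)$-close to an ideal experiment.
\end{Lem}
\begin{proof}
A mixture of ideal experiments is an ideal experiment. So we may condition on the content $t^*$ of Bob's envelope and on whether round $t^*$ is reached. If it is not reached, Alice outputs $\bot$, and an ideal algorithm reproduces this exactly by aborting and drawing $z$ from the right distribution.

If round $t^*$ is reached, Alice uses a fresh state and a fresh key. By Eq.~\eqref{eq: pad}, as long as her envelope is closed, $AB$ is in the state $\rho$ and is independent of everything else that Bob holds. If Bob now stops and has his envelope opened, he receives nothing more. If he does anything else, Alice will output $\bot$. His behavior therefore defines a POVM on $B$ whose outcomes are the pairs $(\text{stop},z)$ and one further outcome, ``abort''.

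By the security of $\rho$, the joint distribution of this outcome and Alice's value $i$ is $(\eps/2)$-close to one in which the outcome is generated from $j$ alone. To both distributions apply the following map: on ``abort'', replace $i$ by $\bot$ and draw $z$ from its true conditional distribution given ``abort''. This turns the first into the real experiment and the second into an ideal one, and does not increase their distance.
\end{proof}

\begin{Lem}\label{lem: alice}
Against an honest Bob, every strategy of Alice is $(\eps/2+1/\sqrt T)$-close to an ideal experiment.
\end{Lem}
\begin{proof}
Consider the auxiliary run in which Bob says ``test'' in all $T$ rounds. If Alice's response to a test in round $T$ is undefined, fix it arbitrarily. Let $w_t$ be the probability that she passes the first $t-1$ tests and completes Step 1 of round $t$, and let $w_{T+1}$ be the probability that she passes all tests. Let $\eta_t$ be her conditional probability of failing test $t$, given the event defining $w_t$. Then
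\[
w_t\eta_t\le w_t-w_{t+1}.
\]
Up to Step 1 of round $t$, a real run with $t^*=t$ is identical to the auxiliary run. So Bob says ``stop'' in round $t$ with probability $w_t/T$. We claim that, conditioned on this, the distribution of $(z,j)$ is $(\eps/2+\sqrt{\eta_t})$-close to an ideal experiment without abort.

Consider the conditional state at the end of Step 1 of round $t$. Let $L$ be everything that Alice holds, together with a copy of the sealed string $r$, which can only help her. As $r$ is classical, the state has the form $\sum_r\omega_r$, where $\omega_r$ is the unnormalized state of $LBC$ when $r$ is sealed. Put $\omega=\sum_rV_r^\dag\omega_rV_r$. Because $V_r$ acts only on $C$, this does not change the reduced state on $LB$, which is all that matters after ``stop''.

Alice's response to ``test'' is a channel from $L$ to $A$; replacing a refusal by an arbitrary message can only lower $\eta_t$. Dilate the channel to an isometry $U$ from $L$ to $AL'$. The reduced state of $U\omega U^\dag$ on $ABC$ is the state that Bob tests, so its overlap with $\ket\psi\bra\psi$ is at least $1-\eta_t$. Projecting a purification of $U\omega U^\dag$ onto $\ket\psi$ shows that $U\omega U^\dag$ is within trace distance $\sqrt{\eta_t}$ of $\ket\psi\bra\psi\otimes\xi$ for some state $\xi$ on $L'$.

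After ``stop'', Alice obtains $z$ by a POVM on $L$. As $U$ is an isometry, this is the same as applying $U$ and then a suitable POVM on $AL'$. On the state $\ket\psi\bra\psi\otimes\xi$, the latter acts as a POVM on $A$ alone. The security of $\rho$ now gives the claim.

In all remaining runs Bob outputs $\bot$, which an ideal algorithm reproduces exactly. By the Cauchy--Schwarz inequality, the total error is at most
\[
\frac\eps2+\frac1T\sum_{t=1}^Tw_t\sqrt{\eta_t}\le\frac\eps2+\frac1T\sum_{t=1}^T\sqrt{w_t-w_{t+1}}\le\frac\eps2+\frac1{\sqrt T}.
\]
\end{proof}

\begin{proofof}{Theorem~\ref{thm: protocol}}
Honest players pass every test and finally measure $\rho$, so their outputs have distribution $p$. Since $1/\sqrt T\le\eps/2$, Lemmas~\ref{lem: bob} and~\ref{lem: alice} show that the error is at most $\eps$. There are at most $T+1$ envelopes. Since $K<392/\eps^2$, Alice's envelopes hold $2\kappa\le4\log\frac1\eps+18$ bits each, and Bob's envelope is smaller than this bound. Only the key of round $t^*$ stays sealed.

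Now let $p$ be a CE. Each player plays her output, or her minimax strategy if the output is $\bot$. Consider any deviation by Alice, and let $z\in S_1$ be the strategy she finally plays. Her payoff is the expectation of a $[0,1]$-valued function of $z$ and Bob's output, so it exceeds her payoff in some ideal experiment by at most $\eps$. In the ideal experiment, fix $i$ and let $y_i$ be the conditional distribution of $j$. Without aborting she gets at most $\max_zu_1(z,y_i)=u_1(i,y_i)$. By aborting she gets at most $\max_zu_1(z,y^*)\le\max_zu_1(z,y_i)$, which is no better. Averaging over $i$ bounds her ideal payoff by $u_1(p)$. The argument for Bob is symmetric.
\end{proofof}

As in~\cite{DHR00}, the minimax threat need not be credible, and we claim only a Nash equilibrium; see~\cite{HNR13} for this issue in the computational setting.

\section{Lower bounds for the number of secret bits}\label{sec: lb}

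We first reduce protocols to states, using the standard purification argument.

\begin{Lem}\label{lem: reduce}
Consider a protocol with at most $\log K$ secret bits, and let $w$ be the public part of an honest run.
\begin{enumerate}
\item If the protocol is an $\eps$-Nash equilibrium, there are states $\rho_w$ of rank at most $K$, whose outcomes are the outcomes of the protocol conditioned on $w$, such that $\av_w\Gain_1(\rho_w)\le\eps$ and $\av_w\Gain_2(\rho_w)\le\eps$.
\item If the protocol is classical, then its outcome conditioned on $w$ is a mixture of at most $K$ product distributions.
\end{enumerate}
\end{Lem}
\begin{proof}
Let each player perform her local steps as isometries, keeping all ancillas. She measures a register only to send it as a classical message, or at the very end to choose her strategy. This changes nothing for the other player or for the device.

Fix the list $(w,k)$ of all classical messages. The players' steps are then linear maps and transfers of registers, and the device contributes only a scalar, the probability of its replies. So the unnormalized state before the final measurements is a single vector $\ket{\psi_{w,k}}$. Let $\rho_w$ be $\sum_k\ket{\psi_{w,k}}\bra{\psi_{w,k}}$, normalized. A player can deviate by following her purified strategy and then applying a POVM that depends on $w$. This proves the first claim. Without quantum messages, each $\ket{\psi_{w,k}}$ is a product vector, which proves the second.
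\end{proof}

\subsection{Quantum protocols: the rate $1/\sqrt K$ is optimal}

For a vector $\ket\psi\in H_1\otimes H_2$, not necessarily normalized, let
\[
\Guess_1(\psi)=\max_{\text{POVM }\{E_j\}}\sum_j\bra\psi E_j\otimes Q_j\ket\psi
\]
be Alice's best chance of guessing Bob's outcome, and define $\Guess_2(\psi)$ symmetrically. We view a set $\Gamma\subseteq S_1\times S_2$ as a bipartite graph.

\begin{Lem}\label{lem: guess}
Suppose that $\Gamma$ has no $4$-cycle and $(P_i\otimes Q_j)\ket\psi=0$ for all $(i,j)\notin\Gamma$. Then
\[
\Guess_1(\psi)+\Guess_2(\psi)\ge\|\psi\|^2/34 .
\]
\end{Lem}
The fourth-moment estimate in the proof is of a kind familiar from noncommutative harmonic analysis~\cite{Har99,HM07}. The additional difficulty is that the Schmidt coefficients of $\ket\psi$ may be spread over arbitrarily many scales.

\medskip
\begin{proof}
Assume $\|\psi\|=1$ and write $\ket\psi=\sum_{x,y}M_{xy}\ket x\ket y$, in bases in which all $P_i$ and $Q_j$ are diagonal. Then $\sigma_j=MQ_jM^\dag$. By changing bases inside the blocks, we may assume that all $P_iMM^\dag P_i$ and $Q_jM^\dag MQ_j$ are diagonal as well. Their entries are $\alpha_x=\sum_y|M_{xy}|^2$ and $\beta_y=\sum_x|M_{xy}|^2$. Put
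\[
m_1=\sum_{x,y:\ \alpha_x\le\beta_y}|M_{xy}|^2,\qquad m_2=\sum_{x,y:\ \beta_y\le\alpha_x}|M_{xy}|^2 .
\]
We will show that $\Guess_1(\psi)\ge(m_1-\frac14)/17$. The symmetric bound for Bob and $m_1+m_2\ge1$ then give the lemma.

\emph{One scale.} For an integer $s$, let $L_s$ project onto the span of those $\ket x$ with $2^{s-1}<\alpha_x\le2^s$. Fix $s$ and define
\[
M_s=L_sM,\qquad\gamma=\sum_jQ_jM_s^\dag M_sQ_j .
\]
Let $\Pi$ be the spectral projector of $\gamma$ for the eigenvalues that are at least $2^s/16$, and let
\[
\mu_s=\tr(\gamma\Pi),\qquad W=M_s\gamma^{-1/2}\Pi,\qquad W_{ij}=P_iWQ_j,
\]
where the inverse is taken on the range of $\Pi$. Both $\gamma$ and $\Pi$ commute with every $Q_j$, and $L_s$ commutes with every $P_i$. Hence $W_{ij}=0$ for $(i,j)\notin\Gamma$, and
\begin{equation}\label{eq: rowcol}
\sum_iW_{ij}^\dag W_{ij}=\Pi Q_j,\qquad
\sum_jW_{ij}W_{ij}^\dag\preceq\frac{16}{2^s}L_sP_iMM^\dag P_iL_s\preceq16I .
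\end{equation}
Let $Z=W^\dag W$. The first identity gives $\tr(\gamma Z)=\mu_s$. For $j\ne j'$, the sum $Q_jZQ_{j'}=\sum_iW_{ij}^\dag W_{ij'}$ has at most one nonzero term, because $\Gamma$ has no $4$-cycle. So by Eq.~\eqref{eq: rowcol},
\[
\tr(\gamma Z^2)=\mu_s+\sum_{j\ne j'}\sum_i\tr\big(\gamma W_{ij}^\dag W_{ij'}W_{ij'}^\dag W_{ij}\big)
\le\mu_s+16\sum_{i,j}\tr\big(\gamma W_{ij}^\dag W_{ij}\big)=17\mu_s .
\]
H\"older's inequality, for the spectral measure of $Z$ weighted by $\gamma$, says that $\tr(\gamma Z)^3\le\tr(\gamma Z^{1/2})^2\,\tr(\gamma Z^2)$. Therefore
\[
\tr(\gamma Z^{1/2})^2\ge\mu_s^2/17 .
\]
Write $W=V_sZ^{1/2}$, where $V_s$ is a partial isometry with the same range as $W$. This range lies in that of $L_s$, so $V_s^\dag M=V_s^\dag M_s$. The operator $F=\gamma^{1/2}\Pi$ commutes with every $Q_j$ and satisfies $\|F\|_2^2=\mu_s$ and $M_sF=W\gamma$. If $\mu_s>0$, the Cauchy--Schwarz inequality gives
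\begin{equation}\label{eq: scale}
\sum_j\tr\big(V_sQ_jV_s^\dag\sigma_j\big)=\sum_j\|Q_jV_s^\dag M_sQ_j\|_2^2\ge\frac{|\tr(V_s^\dag M_sF)|^2}{\mu_s}=\frac{\tr(Z^{1/2}\gamma)^2}{\mu_s}\ge\frac{\mu_s}{17}.
\end{equation}

\emph{All scales.} The $V_s$ have orthogonal ranges, so the operators $E_j=\sum_sV_sQ_jV_s^\dag$ sum to at most $I$ and can be completed to a POVM. By Eq.~\eqref{eq: scale}, $\Guess_1(\psi)\ge\sum_s\mu_s/17$.

At scale $s$ we have $\gamma\Pi\succeq0$ and $\gamma\Pi\succeq\gamma-(2^s/16)I$. Use the second bound for the diagonal entries $y$ with $2^{s-1}<\beta_y$, and the first for the others. This gives
\[
\sum_s\mu_s\ge\sum_y\ \sum_{s:\ 2^{s-1}<\beta_y}\Big(\sum_{x:\ 2^{s-1}<\alpha_x\le2^s}|M_{xy}|^2-\frac{2^s}{16}\Big)\ge m_1-\sum_y\frac{4\beta_y}{16}=m_1-\frac14 .
\]
Here we used that every pair with $0<\alpha_x\le\beta_y$ occurs in the sum, and that the powers of two below $2\beta_y$ add up to at most $4\beta_y$.
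\end{proof}

For a state of rank $K$, Lemma~\ref{lem: guess} directly gives only a guessing probability of order $1/K$. To reach $1/\sqrt K$, we let the players bet on random signs. We need the noncommutative Khintchine inequality in the form proved by Haagerup and Musat~\cite[Theorem 2.11]{HM07}. It implies that if the matrices $\sigma_j$ and $G_j$ are Hermitian and $\sum_jG_j^2\preceq I$, then for independent uniform signs $a_j$,
\begin{equation}\label{eq: khintchine}
\av_a\Big\|\sum_ja_j\sigma_j\Big\|_1\ge\frac1{\sqrt3}\sum_j\tr(G_j\sigma_j).
\end{equation}

\begin{Lem}\label{lem: bet}
Let $\Gamma\subseteq J_1\times J_2$ have no $4$-cycle, where $J_1\subseteq S_1$ and $J_2\subseteq S_2$ are nonempty. Let $\rho$ have rank at most $K$, and let $\eta$ be the probability that its outcome is not in $\Gamma$. Then, for independent uniform signs,
\[
\av_a\Big\|\sum_{j\in J_2}a_j\sigma_j\Big\|_1+\av_{a'}\Big\|\sum_{i\in J_1}a'_i\tau_i\Big\|_1\ge\frac1{\sqrt{3K}}\Big(\frac{1-\eta}{68}-2\eta\Big).
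\]
\end{Lem}
\begin{proof}
Write $\rho=\sum_{k=1}^K\ket{\psi_k}\bra{\psi_k}$ and $\ket{\phi_k}=\sum_{(i,j)\in\Gamma}(P_i\otimes Q_j)\ket{\psi_k}$. Then $\sum_k\|\psi_k-\phi_k\|^2=\eta$ and $\sum_k\|\phi_k\|^2=1-\eta$. Let $\{E_j^k\}_{j\in J_2}$ be a POVM attaining $\Guess_1(\phi_k)$, and put $\Lambda_k=\sum_{j\in J_2}E_j^k\otimes Q_j$. Since $0\preceq\Lambda_k\preceq I$,
\[
\Guess_1(\phi_k)=\|\Lambda_k^{1/2}\phi_k\|^2\le2\bra{\psi_k}\Lambda_k\ket{\psi_k}+2\|\psi_k-\phi_k\|^2 .
\]
Define $G_j=\big(\frac1K\sum_kE_j^k\big)^{1/2}$, so that $\sum_jG_j^2=I$. The square root is operator monotone, so $G_j\succeq(E_j^k/K)^{1/2}\succeq E_j^k/\sqrt K$ for every $k$. Hence
\[
\sum_{j\in J_2}\tr(G_j\sigma_j)=\sum_k\sum_{j\in J_2}\bra{\psi_k}G_j\otimes Q_j\ket{\psi_k}\ge\frac1{\sqrt K}\sum_k\bra{\psi_k}\Lambda_k\ket{\psi_k}\ge\frac1{\sqrt K}\Big(\frac12\sum_k\Guess_1(\phi_k)-\eta\Big).
\]
Apply Eq.~\eqref{eq: khintchine}, add the symmetric bound for Bob, and use Lemma~\ref{lem: guess} for each $\ket{\phi_k}$.
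\end{proof}

\begin{proofof}{Theorem~\ref{thm: qlower}}
Take the projective plane of prime order $q$. Let $J_1$ be its $n=q^2+q+1$ points, $J_2$ its $n$ lines, and $\Gamma$ the incidence relation. This graph is $(q+1)$-regular and has no $4$-cycle. Put $\zeta=\sqrt{4\ln n/(q+1)}$, and take $q$ so large that
\[
\zeta+\frac2n\le\frac1{2000\sqrt K}.
\]
A \emph{bet} of Alice is a vector $a\in\{\pm1\}^{J_2}$ whose average over the lines through each point lies in $[-\zeta,\zeta]$. If $a$ is a bet, so is $-a$. By Hoeffding's inequality and a union bound, a uniformly random $a$ is a bet with probability at least $1-2/n$. Bob's bets $a'\in\{\pm1\}^{J_1}$ are defined symmetrically.

Alice plays a point or a bet, and Bob plays a line or a bet. The payoffs are as follows.
\[
\begin{array}{c|cc}
 & \text{line } j & \text{bet } a'\\ \hline
\text{point } i & \big(\tfrac12,\tfrac12\big)\text{ if }(i,j)\in\Gamma,\text{ else }(0,0) & \big(0,\ \tfrac12+\tfrac{a'_i-\zeta}4\big)\\[4pt]
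\text{bet } a & \big(\tfrac12+\tfrac{a_j-\zeta}4,\ 0\big) & \big(\tfrac14,\tfrac14\big)
\end{array}
\]
The uniform distribution on $\Gamma$ pays each player $1/2$. It is a CE, because given any point, neither another point nor a bet has expected payoff above $1/2$, and likewise given any line. The total payoff is $1$ on $\Gamma$ and at most $3/4$ elsewhere. So a total payoff of at least $1-\frac1{2000}$ forces the probability $\eta$ of missing $\Gamma$ to be at most $1/500$.

Let $\rho$ have rank at most $K$. Define $v(s)=1/2$ if $s$ is a point or a line, and $v(s)=1/4$ if $s$ is a bet. The table shows that $u_1(s_1,s_2)+u_2(s_1,s_2)\le v(s_1)+v(s_2)$ for all $s_1,s_2$. Fix a bet $a$. Alice can measure the sign of $\sum_{j\in J_2}a_j\sigma_j$ and play $a$ or $-a$ accordingly. Her payoff is then at least
\[
\av[v(s_2)]+\frac14\Big(\Big\|\sum_{j\in J_2}a_j\sigma_j\Big\|_1-\zeta\Big).
\]
The trace norm is at most $1$ for every sign vector, so its maximum over bets is at least its average over all sign vectors minus $2/n$. Adding the corresponding bound for Bob, subtracting the current total payoff, and using Lemma~\ref{lem: bet}, we get
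\begin{equation}\label{eq: gain}
\Gain_1(\rho)+\Gain_2(\rho)\ge\frac1{4\sqrt K}\bigg(\frac1{\sqrt3}\Big(\frac{1-\eta}{68}-2\eta\Big)-\frac1{1000}\bigg).
\end{equation}
For $\eta\le1/500$ the outer bracket exceeds $0.005$. The two gains then add up to more than $1/(1000\sqrt K)=2\eps$, which proves the claim for states. The right side of Eq.~\eqref{eq: gain} is affine in $\eta$, so it can be averaged over the states $\rho_w$ of Lemma~\ref{lem: reduce}. This proves the claim for protocols.
\end{proofof}

\subsection{Classical protocols: the secret grows with the game}

\begin{proofof}{Theorem~\ref{thm: clower}}
For infinitely many $n$ there is a simple $400$-regular bipartite graph $\Gamma$ with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{399}<40$~\cite{MSS15}. By the expander mixing lemma, sets $J_1,J_2$ on the two sides, each of size at most $n/40$, span at most
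\[
\frac{400|J_1||J_2|}n+40\sqrt{|J_1||J_2|}\le25(|J_1|+|J_2|)
\]
edges. So every subgraph on such sets has a vertex of degree at most $50$. Removing such vertices one at a time, we can orient the edges between $J_1$ and $J_2$ so that all out-degrees are at most $50$.

In the game, each player either plays a vertex on her own side or guesses a vertex on the other side. If the players play adjacent vertices, both get $1/400$. If one player guesses the vertex that the other plays, the guesser gets $1$ and the other gets $-1$. All other payoffs are $0$. We work with these payoffs, and rescale them by $u\mapsto(1+u)/2$ at the end. The uniform distribution $p$ on $\Gamma$ is a CE, since any guess is right with conditional probability at most $1/400$.

Let $K\le n/256000$. Consider a mixture $\sum_{k=1}^K\lambda_k\,x_k\otimes y_k$ of product distributions that gives probability $g$ to $\Gamma$. Its total payoff is $g/200$. Let $J_1$ be the set of Alice's vertices that have probability at least $1/6400$ under some $x_k$, and define $J_2$ from the $y_k$ in the same way. Both sets have size at most $6400K\le n/40$. The edges whose first endpoint is outside $J_1$ have total probability at most $400/6400=1/16$, and the same holds for $J_2$. So the edges between $J_1$ and $J_2$ have probability at least $g-1/8$.

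Orient these edges as above, and consider the following deviation for either player. If she was going to play a vertex that has out-neighbors, she guesses a uniformly random one of them, and otherwise she makes an arbitrary guess. Her payoff is the probability that her guess is right. Each edge between $J_1$ and $J_2$ is guessed by the owner of its tail with probability at least $1/50$. The gains of the two deviations therefore add up to at least
\[
\frac{g-1/8}{50}-\frac g{200}=\frac{3g}{200}-\frac1{400}.
\]

Now take a classical protocol with at most $\log n-18$ secret bits, and note that $2^{18}>256000$. By Lemma~\ref{lem: reduce}, the bound above applies conditionally on each $w$, and both players know $w$. If the outcome lies in $\Gamma$ with probability at least $1/2$, averaging over $w$ shows that the two gains add up to at least $1/200$. After rescaling, some player gains at least $1/800>10^{-3}$.
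\end{proofof}

The example at the start of Section~\ref{sec: state} shows that the same CE $p$ is the outcome of an exact QCE of rank $400$, without any ancilla.

\section{Open problems}\label{sec: open}

The results above leave several questions.
\begin{enumerate}
\item The protocol keeps only $O(\log\frac1\eps)$ bits secret, but it seals $O(\eps^{-2}\log\frac1\eps)$ bits in total. Can the total be made polylogarithmic in $1/\eps$?

\item Suppose that every recommended strategy in a CE beats all alternatives by a margin $\Delta$. Is the CE the outcome of an exact QCE, as characterized in~\cite{WZ11}, whose rank depends only on $\Delta$?

\item Does a trusted device of constant size suffice in games with independent private types, or against coalitions in games with more players?

\item Can the test and its threat be avoided, by giving the players a pure entangled state and one sample from a fixed classical distribution that depends only on $\eps$?
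\end{enumerate}

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
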